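# Limits of Lagrangians in reinforcement problems: eddy currents and their exact cost

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — We consider scalar conductivities $a_n\ge1$ of bounded mass $\int(a_n-1)$ on a smooth bounded domain of $\mathbb R^3$. The limits of their energies, perturbed by a continuous electromotive field, are the convex parents of the limit Lagrangians. Fix a local limit, that is, one given by a matrix of measures and in whose domain test functions are dense. It is shown that the limits which agree with it for all Dirichlet data are obtained by adding an arbitrary continuous nonnegative quadratic form $R$ that vanishes on gradients. The least additional mass needed to produce $R$ is exactly a squared 2-summing norm $m(R)$. One has $\|R\|\le m(R)\le\frac{9\pi}{8}\|R\|$, and both constants are optimal.

*Key words:* Epi-convergence, Lagrangians, reinforcement, nonlocal effects, covering graphs, Grothendieck's inequality.

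---

A theorem of Azé, Attouch and Wets ([1], Theorem 3.2) derives the epi/hypo-convergence of Lagrangians from the epi-convergence of their convex parents, under a uniform qualification condition called assumption $\mathscr H$. For a reinforced conductor, $\mathscr H$ says that the amount of added conductivity stays bounded. In both mechanical applications of [1], the limit Lagrangian is local and can be read off from the limit of the unperturbed energies. One may ask how much of this structure follows from $\mathscr H$.

We answer the question for scalar conduction in dimension three, when the limit energy is local for all Dirichlet data. The response of the circulating currents is then subject to no restriction other than the continuity that $\mathscr H$ itself expresses. Every such response has a finite cost in conducting material, and we compute this cost exactly.

Section 1 contains the definitions. The main results (Theorems 2.1 and 2.2) are stated in Section 2. In Section 3 we construct optimal reinforcements out of thin wires laid along abelian coverings of a graph. Section 4 gives the matching lower bound for arbitrary geometries. In Section 5 we return to the thin layer of [1].

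## 1. EPI-LIMITS OF CONDUCTORS: THE CASE OF BOUNDED MASS

Conductivities bounded only in $L^1$ can have nonlocal limit energies; see Bellieud and Bouchitté [2]. Camar-Eddine and Seppecher determined all the limits of the unperturbed energies, in conduction [3] and in elasticity [4], with no bound on the coefficients. In dimension three a bound in $L^\rho$, $\rho>1$, forces locality [5]. Particular periodic arrays of rings or wires are known to modify the effective Maxwell equations ([6], [7]). The effects studied here are not seen by the unperturbed energies. To our knowledge, neither their range under a mass bound nor their cost has been determined.

Throughout, $\Omega\subset\mathbb R^3$ is bounded, open and connected, with smooth boundary. "Smooth" means smooth on $\bar\Omega$. Vectors and matrices carry their Euclidean norms, and $Y=C(\bar\Omega)^3$ carries the uniform norm. A *conductivity* is a function $a\in L^\infty(\Omega)$ with $a\ge1$. Its perturbation function and its *mass* are
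$$F_a(u,\varphi)=\int_\Omega a|Du+\varphi|^2\quad(u\in H^1_0(\Omega),\ \varphi\in Y),\qquad \mathbf M(a)=\int_\Omega(a-1).$$
We use $Y$ rather than the space $C_0(\Omega)^3$ of [1], so that $F_a(u,Dg)$ is the energy of a potential with an arbitrary smooth Dirichlet datum $g$.

We write $F_n\to F$ for sequential epi-convergence in the topology $w\text{-}H^1_0\times s\text{-}Y$. Given $f\in L^2(\Omega)$, the Lagrangian associated with $F$ is
$$K_F(u,\mu)=\inf_{\varphi\in Y}\left[\tfrac12F(u,\varphi)-\langle\mu,\varphi\rangle\right]-\int_\Omega fu,\qquad\mu\in Y^*.$$
Assumption $\mathscr H$ requires that to every bounded sequence $(\varphi_n)$ there correspond a bounded sequence $(u_n)$ with $F_{a_n}(u_n,\varphi_n)$ bounded. By [1], Theorem 3.2, if $\mathscr H$ holds and $F_{a_n}\to F$, then the Lagrangians epi/hypo-converge to $K_F$, in the extended sense, for $w\text{-}H_0^1\times w^*\text{-}Y^*$.

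Here $\mathscr H$ is *equivalent* to $\sup\mathbf M(a_n)<\infty$. In one direction, take $u_n=0$. For the other, fix $a$ and let $\varphi_j=\cos(jx_2)e_1$. Then $\operatorname{div}(a\varphi_j)\to0$ in $H^{-1}$, as one sees by approximating $a$ in $L^2$ by smooth functions. Hence $\min_uF_a(u,\varphi_j)\to\frac12\int a$.

Let $\mathcal F_C$ be the class of l.sc. quadratic forms $F$, with values in $[0,+\infty]$, such that $F\ge F_1$ and $F(0,\varphi)\le C\|\varphi\|^2$. On this class $\sqrt F$ is uniformly Lipschitz in $\varphi$. So $F_n\to F$ amounts to the $\Gamma$-convergence in $L^2$ of the equi-coercive functionals $F_n(\cdot,\varphi)$, for $\varphi$ in a countable dense set. By [8], Theorems 8.5, 10.22 and 11.10,

(1.1) *the convergence in $\mathcal F_C$ is that of a compact metric space.*

We define
$$\mathbf M(F)=\inf\{\liminf\mathbf M(a_n):F_{a_n}\to F\}.$$
Thus the functions of finite mass are precisely the limits obtainable under $\mathscr H$. By (1.1), $\mathbf M$ is lower semicontinuous, and the infimum is attained when it is finite. A function of finite mass inherits from the $F_a$ the identity
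$$F(u+h,\varphi)=F(u,\varphi+Dh),\qquad h\in\mathcal D(\Omega).\tag{1.2}$$

A quadratic form and its polar form are denoted by the same letter. Given $(a_n)$, we put $\langle\xi,\eta\rangle_n=\int_\Omega a_n\xi\cdot\eta$, with norm $\|\cdot\|_n$. A *recovery sequence* for $(u,\varphi)$ is a sequence $u_n\rightharpoonup u$ with $F_{a_n}(u_n,\varphi)\to F(u,\varphi)<\infty$.

**LEMMA 1.1.** — *Suppose $F_{a_n}\to F$ with bounded masses, and let $(u_n)$ be a recovery sequence for $(u,\varphi)$. If $z_n\rightharpoonup z$ in $H^1_0$ with $\|Dz_n\|_n$ bounded, and $\psi\in Y$, then*
$$\langle Du_n+\varphi,Dz_n+\psi\rangle_n\to F((u,\varphi),(z,\psi)).$$

*Proof.* — Expand the lim inf inequality along $(u_n+tz_n,\varphi+t\psi)$, divide by $t$, and let $t\to0$ from either side. □

**DEFINITION 1.2.** — *A function $F^0$ of finite mass is a local limit if*

(i) *$F^0(0,\varphi)=\int_{\bar\Omega}\varphi\cdot dA\,\varphi$ for a finite measure $A$ with values in the nonnegative symmetric matrices;*

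(ii) *$\mathcal D(\Omega)$ is dense in $V=\{u:F^0(u,0)<\infty\}$ for the norm $F^0(\cdot,0)^{1/2}$.*

Each $F_a$ is a local limit, and so is the thin layer limit of [1] (see Section 5).

## 2. EDDY FORMS AND THEIR MASS

An *eddy form* is a continuous quadratic form $R:Y\to[0,\infty)$ with $R(Dg)=0$ for all smooth $g$. Put $\|R\|=\sup_{\|\varphi\|\le1}R(\varphi)$.

A finite family $\varphi_1,\dots,\varphi_p\in Y$ is *admissible* if the $3\times p$ matrix $\Phi(x)$ with these columns satisfies $\Phi\Phi^T\le I$ on $\bar\Omega$. We set
$$m(R)=\sup\Big\{\sum_iR(\varphi_i):(\varphi_i)\text{ admissible}\Big\}.$$
If $R(\varphi)=\|S\varphi\|^2$, where $S$ maps $Y$ into a Hilbert space, then $m(R)$ is the square of the 2-summing norm of $S$.

**THEOREM 2.1.** — *Let $F^0$ be a local limit. The functions $F$ of finite mass such that*
$$F(u,Dg)=F^0(u,Dg)\quad\text{for all }u\in H^1_0(\Omega)\text{ and all smooth }g\tag{2.1}$$
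*are exactly the functions $F^0(u,\varphi)+R(\varphi)$, where $R$ is an eddy form. Moreover*
$$\mathbf M(F^0+R)=\mathbf M(F^0)+m(R).$$

**THEOREM 2.2.** — *Every eddy form satisfies*
$$\|R\|\le m(R)\le\frac{9\pi}8\|R\|,$$
*and neither constant can be improved.*

Theorem 2.1 follows from the finiteness of $m(R)$ together with Theorems 3.1 and 4.1 below.

*Proof of Theorem 2.2.* — The first inequality is the case $p=1$. It is an equality when $R=\langle\mu,\cdot\rangle^2$, since then $\sum R(\varphi_i)=\max_{|\alpha|=1}R(\Phi\alpha)$.

Let $\Phi$ be admissible. After adjoining the columns of $(I-\Phi\Phi^T)^{1/2}$, we may assume $\Phi\Phi^T=I$. Let $\gamma$ be a standard Gaussian vector in $\mathbb R^p$. For each $x$, the vector $X(x)=\Phi(x)\gamma$ is standard Gaussian in $\mathbb R^3$. The random field $Z=X/\sqrt{|X|^2+\varepsilon}$ lies in the unit ball of $Y$. Since $\gamma_i-\varphi_i(x)\cdot X(x)$ is centered and independent of $X(x)$, rotation invariance gives
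$$\mathbb E(\gamma_iZ)=c_\varepsilon\varphi_i,\qquad \lim_{\varepsilon\to0}c_\varepsilon=\tfrac13\mathbb E|X|=\tfrac13\sqrt{8/\pi}.$$
By Bessel's inequality, $\|R\|\ge\mathbb E\,R(Z)\ge c_\varepsilon^2\sum R(\varphi_i)$. This proves the second inequality.

For its optimality, let $\gamma_1,\dots,\gamma_p$ be 1-periodic functions that are independent standard Gaussian variables on $(0,1)$. Let $\Gamma_i$ be their primitives, which are bounded. Then
$$s_i(x):=(\gamma_i(x_2),\gamma_i(x_3),\gamma_i(x_1))=\operatorname{curl}B_i,\qquad B_i=(\Gamma_i(x_3),\Gamma_i(x_1),\Gamma_i(x_2)).$$
Take $\vartheta\in\mathcal D(\Omega)$ with $\vartheta\ge0$ and $\int\vartheta=1$, and put
$$\sigma_i^n=\operatorname{curl}\big(n^{-1}\vartheta B_i(n\,\cdot)\big)=\vartheta s_i(n\,\cdot)+O(1/n),\qquad R_n(\varphi)=\sum_i\Big(\int\sigma_i^n\cdot\varphi\Big)^2.$$
These are eddy forms. Uniformly for $|\alpha|=1$, we have $\|\sum\alpha_i\sigma_i^n\|_{L^1}^2\to8/\pi$. Hence $\|R_n\|\to8/\pi$.

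Let $|\cdot|_1$ denote the sum of the singular values, which is the norm dual to the operator norm. Let $\sigma^n$ be the matrix with columns $\sigma_i^n$. By the Cauchy–Schwarz inequality,
$$m(R_n)\ge\frac1p\sup_\Phi\Big(\int\Phi:\sigma^n\Big)^2=\frac1p\Big(\int|\sigma^n|_1\Big)^2\longrightarrow\frac1p\big(\mathbb E|\mathsf G_p|_1\big)^2,$$
where $\mathsf G_p$ is a $3\times p$ standard Gaussian matrix. As $p\to\infty$, $p^{-1}\mathsf G_p\mathsf G_p^T\to I$ in mean, so the last quantity tends to $9$. □

*Remarks.* — 1. The upper estimate is a form of the little Grothendieck inequality, and the Gaussian argument is the classical one; see [9], and [10] for a vector version with a related constant. What had to be checked is that the constant remains optimal among forms that vanish on gradients.

2. One cannot prove Theorem 2.1 by realizing forms of rank one separately and adding them. Suppose $R_n=\sum_l\langle\mu_l,\cdot\rangle^2$ with $n$ large. Then $\mu_l=\sum_i\alpha_{li}\sigma_i^n$ with $\sum\alpha_{li}^2=p$. The total cost $\sum\|\mu_l\|^2$ is therefore close to $8p/\pi$, whereas $m(R_n)\le9+o(1)$. The same wires must carry all the modes.

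## 3. REALIZATION BY NETWORKS OF WIRES

The construction does not require locality.

**THEOREM 3.1.** — *If $F$ has finite mass and $R$ is an eddy form, then $\mathbf M(F+R)\le\mathbf M(F)+m(R)$. When $F=F_1$, one can obtain $F_{a_n}\to F_1+R$ with*
$$a_n=1+\lambda_n1_{\omega_n},\qquad\omega_n\Subset\Omega,\quad|\omega_n|\to0,\quad\limsup\lambda_n|\omega_n|\le m(R).$$

A *network* $G$ is a finite oriented graph, with edge set $E$ and conductances $c_e>0$. Its vertices are placed at points of $\Omega$, not necessarily distinct, so that each edge $e$ is a segment in $\Omega$, from $e^-$ to $e^+$, of length $\ell_e>0$ and direction $t_e$. Multiple edges are allowed.

Write $\varphi_e=\int_e\varphi\cdot t_e$. For a function $v$ on the vertices, write $dv_e=v(e^+)-v(e^-)$. We put
$$R_G(\varphi)=\min_v\sum_ec_e(dv_e+\varphi_e)^2,\qquad|G|=\sum_ec_e\ell_e^2.$$
Clearly $\|R_G\|\le|G|$. Let $\mathcal N(m)$ be the closure of $\{R_G:|G|\le m\}$ for pointwise convergence, which is metrizable on forms of bounded norm.

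Both $R_G$ and $|G|$ are additive under disjoint union and homogeneous in the conductances. Hence $\mathcal N(m)$ is convex. It also contains every pointwise limit of forms $R_j\in\mathcal N(m_j)$ with $\limsup m_j\le m$.

*Proof of Theorem 3.1.* — Lemma 3.4 below gives networks with $R_{G_j}\to R$ and $|G_j|\le m(R)$. Choose $a_j$ with $F_{a_j}\to F$ and $\mathbf M(a_j)\to\mathbf M(F)$, taking $a_j=1$ if $F=F_1$. The $R_{G_j}$ are equicontinuous on bounded sets, so $F_{a_j}+R_{G_j}\to F+R$. Apply Lemma 3.2 to each term and diagonalize by (1.1). □

**LEMMA 3.2.** — *Let $a$ be a conductivity, $G$ a network and $\lambda_r=1/(\pi r^2)$. There are sets $\omega_r\Subset\Omega$ such that, as $r\to0$,*
$$\lambda_r|\omega_r|\to|G|,\qquad F_{a+\lambda_r1_{\omega_r}}\to F_a+R_G.$$

*Proof.* — Cutting each edge into two halves of conductance $2c_e$ changes neither $R_G$ nor $|G|$, and makes the graph simple. Both quantities depend continuously on the positions of the vertices. By (1.1), we may therefore assume that the vertices are in general position. Since we are in $\mathbb R^3$, edges then meet only at common vertices.

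Let $C_e$ be the cylinder with axis $e$ and radius $r\sqrt{c_e\ell_e}$, so that $\lambda_r|C_e|=c_e\ell_e^2$. Fix $L>\max\sqrt{c_e\ell_e}$. Let $\omega_r$ be the union of these cylinders and of the balls of radius $Lr$ about the vertices. Then $\lambda_r|\omega_r|\to|G|$. It suffices to treat a fixed smooth $\varphi$.

Let $u_r\rightharpoonup u$ with bounded energy. Let $v_r(x)$ be the mean of $u_r$ on the ball $B$ about the vertex $x$. By the scaled trace and Poincaré inequalities, the mean of $u_r$ on an end disc centered at $x$ differs from $v_r(x)$ by at most $Cr^{-1/2}\|Du_r\|_{L^2(B)}=O(r^{1/2})$.

Let $C_e'$ be the part of $C_e$ outside the other cylinders. Then $\lambda_r|C_e\setminus C_e'|=O(r)$. Integrating along the axis, and using Cauchy–Schwarz on $C_e\setminus C'_e$, we get
$$\lambda_r\int_{C'_e}(Du_r+\varphi)\cdot t_e=c_e\ell_e\big((dv_r)_e+\varphi_e+o(1)\big).$$
Consequently
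$$\lambda_r\int_{\omega_r}|Du_r+\varphi|^2\ge\sum_ec_e\big((dv_r)_e+\varphi_e+o(1)\big)^2\ge R_G(\varphi)-o(1).$$
Since $F_a(\cdot,\varphi)$ is weakly l.sc., this gives the lim inf inequality.

For the lim sup inequality we may take $u\in\mathcal D(\Omega)$. Let $v$ attain $R_G(\varphi)$, and put $s_e=(dv_e+\varphi_e)/\ell_e$. There is $w\in\mathcal D(\Omega)$ such that $Dw+\varphi$ is as close as we wish to $s_et_e$ in $L^2(e)$, for every $e$. Indeed, take $w=v(x)$ near each vertex $x$. Along $e$, the derivative of $w$ can approximate $s_e-\varphi\cdot t_e$, whose integral is $dv_e$. The derivatives normal to $e$ can be prescribed freely away from the vertices.

Let $d$ be the distance to the union of the edges. Let $\chi_r$ equal $1$ for $d\le Lr$, vanish for $d\ge\sqrt r$, and be affine in $\log d$ in between. Then $\chi_r\to0$ in $H^1$, so $u_r=u+\chi_r(w-u)\to u$ strongly. Moreover
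$$\lambda_r\int_{\omega_r}|Du_r+\varphi|^2\to\sum_ec_e\ell_e\int_e|Dw+\varphi|^2,$$
which is arbitrarily close to $R_G(\varphi)$. □

The next lemma is the key to the construction. It imposes arbitrary linear relations on the currents of a network at no cost in mass.

**LEMMA 3.3.** — *Let $G$ be a connected network, and give $\mathbb R^E$ the norm $|\alpha|_c^2=\sum c_e\alpha_e^2$. Let $q$ be a quadratic form with $0\le q\le|\cdot|_c^2$ that vanishes on the subspace $B=\{dv\}$. Then the form $\varphi\mapsto q((\varphi_e)_e)$ belongs to $\mathcal N(|G|)$.*

*Proof.* — Diagonalizing $q$ shows that it is a convex combination of forms $\operatorname{dist}_c(\cdot,W)^2$, where the subspaces $W$ contain $B$. It suffices to treat one of these. Approximating a basis of a complement of $B$ in $W$ by rational vectors, we may assume that
$$W=B+\{(\theta_e\cdot\xi)_e:\xi\in\mathbb R^d\},\qquad\theta_e\in\mathbb Z^d.$$

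Define a network $G_L$ as follows. Its vertices are the pairs $(x,z)$, where $x$ is a vertex of $G$ and $z\in\{1,\dots,L\}^d$. The vertex $(x,z)$ is placed where $x$ is. We join $(e^-,z)$ to $(e^+,z+\theta_e)$, whenever both are vertices, by an edge of conductance $c_eL^{-d}$. Then $|G_L|\le|G|$.

Fix $\varphi$ and let $\alpha=(\varphi_e)_e$. The potentials $v(x)+\xi\cdot z$ show that $R_{G_L}(\varphi)\le\operatorname{dist}_c(\alpha,W)^2$.

Conversely, let $v_L$ attain $R_{G_L}(\varphi)$, so that $\sum|dv_L|^2=O(L^d)$. Let $\beta^L_e$ be the mean of $dv_L$ over the copies of $e$. The vectors $\beta^L$ are bounded, and Jensen's inequality gives
$$R_{G_L}(\varphi)\ge(1-O(1/L))\,|\alpha+\beta^L|_c^2.$$
It remains to show that every cluster point $\beta$ of $(\beta^L)$ lies in $W$.

Let $j\in\mathbb Z^E$ annihilate $W$ for the standard pairing. Then $j$ is a cycle and $\sum j_e\theta_e=0$. Since $G$ is connected, $j$ is the signed edge count of a single closed walk. The lifts of this walk are closed, because $\sum j_e\theta_e=0$. Of the $L^d$ lifts that start in $G_L$, all but $O(L^{d-1})$ stay in $G_L$, and the sum of $dv_L$ along each of those vanishes.

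Adding these relations, we find that $\sum j_e\beta_e^L$ equals, up to $O(1/L)$, the product of $L^{-d}$ and a sum of $O(L^{d-1})$ terms $\pm dv_L$. Each edge occurs a bounded number of times in this sum. By Cauchy–Schwarz, $\sum j_e\beta_e^L=O(L^{-1/2})$. As $W$ is rational, such vectors $j$ span its annihilator. Thus $\beta\in W$. □

*Remark.* — The computation is that of homogenization on an abelian covering of a graph; compare Kotani and Sunada [11]. Here the rank $d$ is arbitrary, and the whole covering is folded back into a small neighborhood of $G$.

**LEMMA 3.4.** — *Every eddy form $R$ belongs to $\mathcal N(m(R))$.*

*Proof.* — We apply Pietsch's domination theorem ([12], Theorem 2.12) to the compact norming set of functionals $\varphi\mapsto\varphi(x)\cdot t$. It gives a positive measure $\nu$ on $\bar\Omega\times S^2$, of total mass $m(R)$, such that
$$R(\varphi)\le\int(\varphi(x)\cdot t)^2\,d\nu(x,t).$$
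Since $Y$ is separable, we can also write $R=\sum_{i\ge1}\langle\mu_i,\cdot\rangle^2$, where the $\mu_i\in Y^*$ vanish on gradients.

*Smoothing.* Let $\Psi$ be a smooth diffeomorphism of $\mathbb R^3$, close to the identity in $C^1$, with $\Psi(\bar\Omega)\subset\Omega$. Let $\rho$ be a mollifier with sufficiently small support, and put $T\varphi=D\Psi^T\,(\rho*\varphi)\circ\Psi$. Such operators map gradients to gradients, and can be chosen to converge strongly to the identity of $Y$.

We have $\langle\mu_i,T\varphi\rangle=\int\sigma_i\cdot\varphi$, with $\sigma_i\in\mathcal D(\Omega)^3$ and $\operatorname{div}\sigma_i=0$. Jensen's inequality gives $R(T\varphi)\le\int M\varphi\cdot\varphi$, for a smooth nonnegative matrix field $M$ with $\int\operatorname{tr}M\le(1+o(1))m(R)$. It therefore suffices to prove that
$$R'(\varphi):=\sum_{i=1}^p\Big(\int\sigma_i\cdot\varphi\Big)^2\le\int M\varphi\cdot\varphi\quad\text{for all }\varphi\tag{3.1}$$
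implies $R'\in\mathcal N(\int\operatorname{tr}M)$.

A positive definite rational matrix is a positive combination of matrices $z\otimes z$ with $z\in\mathbb Z^3$. Using a partition of unity, we may thus increase $M$ by an arbitrarily small amount and assume that
$$M=\sum_{z\in\mathcal Z}b_z\,z\otimes z.$$
Here $\mathcal Z\subset\mathbb Z^3\setminus\{0\}$ is finite and contains the canonical basis, and the $b_z$ are smooth and positive. Put $\psi_i=M^{-1}\sigma_i$. Testing (3.1) on the span of the $\psi_i$ shows that the Gram matrix $\Gamma=(\int M\psi_i\cdot\psi_l)_{i,l}$ satisfies $\Gamma^2\le\Gamma$. Hence $\Gamma\le I$.

*Discretization.* Let $K\subset\Omega$ be a compact set containing the supports of the $\sigma_i$, and let $h$ be small. For $x\in K\cap h\mathbb Z^3$ and $z\in\mathcal Z$, introduce an edge $e$ from $x$ to $x+hz$, with
$$c_e=hb_z(x),\qquad j_i(e)=h^2f_{i,z}(x),\qquad\text{where } f_{i,z}=b_z\,\psi_i\cdot z.$$
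Since $\sigma_i=\sum_zf_{i,z}z$, the net outflow of the current $j_i$ at a vertex $x$ is
$$h^2\sum_z\big(f_{i,z}(x)-f_{i,z}(x-hz)\big)=h^3\operatorname{div}\sigma_i(x)+O(h^4)=O(h^4).$$

Join each of the $O(h^{-3})$ vertices to one fixed vertex by a new polygonal path in $\Omega$. Give each path a bounded number of edges, of conductance $h^4$. Sending the defects along these paths turns each $j_i$ into an exact cycle of a connected network $G_h$. The new edges contribute $O(h)$ to each of the three expressions below, and the other edges give Riemann sums:
$$\limsup|G_h|\le\int\operatorname{tr}M,\qquad\sum_ej_i(e)\varphi_e\to\int\sigma_i\cdot\varphi,\qquad\Gamma_h:=\Big(\sum_e\frac{j_i(e)j_l(e)}{c_e}\Big)_{i,l}\to\Gamma.$$
The form
$$q_h(\alpha)=\frac{1}{\max(1,\|\Gamma_h\|_{\rm op})}\sum_i\Big(\sum_ej_i(e)\alpha_e\Big)^2$$
satisfies the hypotheses of Lemma 3.3, and $q_h((\varphi_e)_e)\to R'(\varphi)$. □

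## 4. THE LOWER BOUND

**THEOREM 4.1.** — *Let $F^0$ be a local limit, and let $F$ have finite mass and satisfy (2.1). Then $F=F^0+R$ for an eddy form $R$, and $\mathbf M(F)\ge\mathbf M(F^0)+m(R)$.*

A sheet conducts in two directions for the price of one, so it is not evident that wires are optimal. We shall show that the currents responsible for $R$ flow on sets of vanishing capacity. The following lemma, proved at the end of the section, says that such sets conduct in only one direction at a time. Divergences are taken column by column.

**LEMMA 4.2.** — *Let $\tau_n:\mathbb R^3\to\mathbb R^{3\times p}$ vanish outside $\Omega$, with $\tau_n$ and $\operatorname{div}\tau_n$ bounded in $L^1(\mathbb R^3)$. Suppose that $\eta_n\to0$ strongly in $H_0^1(\Omega)$ and that $\eta_n\ge1$ a.e. on $\{\tau_n\ne0\}$. Then, for every admissible $\Phi$,*
$$\limsup_n\Big(\int\Phi:\tau_n-\int|\tau_n|\Big)\le0.$$

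*Proof of Theorem 4.1.* — Choose $a_n$ with $F_{a_n}\to F$ and $\mathbf M(a_n)\to\mathbf M(F)$. Write
$$[\varphi,\psi]=\int\varphi\cdot dA\,\psi,\qquad R(\varphi)=F(0,\varphi)-[\varphi,\varphi].$$
Call a sequence $(z_n)$ *null* if $z_n\rightharpoonup0$ in $H_0^1$ and $\|Dz_n\|_n$ is bounded. The first two steps adapt the corrector method of Murat and Tartar [13].

*Step 1: correctors.* A *corrector* of a smooth function $g$ is a uniformly bounded sequence $(g_n)$ such that $(g_n-g)$ is null and $\|Dg_n\|_n^2\to[Dg,Dg]$. By (2.1), one is obtained by adding $g$ to a recovery sequence for $(0,Dg)$ and truncating at $\pm\max|g|$.

By Lemma 1.1, sums of correctors are correctors. So are squares, because
$$\|D(g_n^2)\|_n^2=\tfrac43\langle Dg_n,D(g_n^3)\rangle_n\to\tfrac43[Dg,D(g^3)]=[D(g^2),D(g^2)].$$
Let $\chi$ be smooth, and let $\chi_n=\chi+z_n$ with $(z_n)$ null and uniformly bounded. Lemma 1.1 gives
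$$\int a_n\chi_n|Dg_n|^2=\langle Dg_n,D(\chi_ng_n)\rangle_n-\tfrac12\langle D(g_n^2),D\chi_n\rangle_n\to[\chi Dg,Dg].\tag{4.1}$$

Now let $(z_n)$ be any null sequence, and let $\bar z_n$ be its truncation at $\pm1$. Taking $\chi_n=\bar z_n^2$ in (4.1), we get $\|\bar z_nDg_n\|_n\to0$. In particular,
$$\int_{\{|z_n|>\delta\}}a_n|Dg_n|^2\to0\qquad\text{for every }\delta>0.\tag{4.2}$$
It follows that
$$\langle\chi Dg_n,Dz_n\rangle_n=\langle Dg_n,D(\chi\bar z_n)\rangle_n-\langle\bar z_nDg_n,D\chi\rangle_n+o(1)\to0.\tag{4.3}$$

*Step 2: the eddy currents.* Let $y_n^j=x_j+w_n^j$ be correctors of the three coordinates, and put $w_n=(w_n^1,w_n^2,w_n^3)$. For a smooth field $\varphi$ with components $\varphi^j$, set
$$P_n\varphi=\sum_j\varphi^jDy_n^j=\varphi+\sum_j\varphi^jDw_n^j.$$
Let $\psi$ be another smooth field. Polarizing (4.1) gives $\langle P_n\varphi,P_n\psi\rangle_n\to[\varphi,\psi]$. By (4.3), $\langle P_n\varphi,\psi\rangle_n$ has the same limit, and $\langle P_n\varphi,Dz_n\rangle_n\to0$ for null $(z_n)$.

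Let $(v_n)$ be a recovery sequence for $(0,\varphi)$, and set $\xi_n=Dv_n+\varphi-P_n\varphi$. With Lemma 1.1 we obtain, for null $(z_n)$,
$$\langle\xi_n,Dz_n\rangle_n\to0,\quad\langle\xi_n,P_n\psi\rangle_n\to0,\quad\langle\xi_n,\psi\rangle_n\to R(\varphi,\psi),\quad\|\xi_n\|_n^2\to R(\varphi).\tag{4.4}$$
Thus $R\ge0$. By (2.1), $R$ vanishes on gradients, so it is an eddy form. By (1.2), $F(u,\varphi)=F^0(u,\varphi)+R(\varphi)$ for $u\in\mathcal D(\Omega)$. The identity extends to $V$ by density, and both sides are infinite for $u\notin V$.

Let $Dp_n$, with $p_n\in H_0^1$, be the orthogonal projection of $\xi_n$ onto $DH_0^1$ for $\langle\cdot,\cdot\rangle_n$. We claim that $\|Dp_n\|_n\to0$. Along a subsequence, $p_n$ converges weakly to some $\bar p\in V$. Given $\varepsilon>0$, take $h\in\mathcal D(\Omega)$ with $F(\bar p-h,0)<\varepsilon^2$, and a recovery sequence $(r_n)$ for $(\bar p-h,0)$. Then $(p_n-h-r_n)$ is null and $R(\varphi,Dh)=0$. So (4.4) gives
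$$\limsup\|Dp_n\|_n^2=\limsup\langle\xi_n,Dp_n\rangle_n\le R(\varphi)^{1/2}\varepsilon,$$
which proves the claim. Subtracting $Dp_n$ from $\xi_n$, we keep (4.4) and have in addition $\operatorname{div}(a_n\xi_n)=0$ in $\Omega$.

*Step 3: the mass that carries them.* Fix $\varepsilon>0$ and a smooth admissible family $\Phi=(\varphi_i)$, and put $s=\sum R(\varphi_i)$. Smooth families suffice to compute $m(R)$. Let $\tau_n$ be the matrix whose columns are the corresponding currents $a_n\xi_n$. It is bounded in $L^1$, and
$$\int\Phi:\tau_n\to s,\qquad\int|\tau_n|^2/a_n\to s.$$

Let $\zeta:\mathbb R^3\to[0,1]$ be smooth, equal to $1$ on $B_1$ and to $0$ outside $B_2$. Put $\zeta_n=\zeta(w_n/\delta)$. For $\varphi=\varphi_i$, the function $z=\zeta_n\,\varphi\cdot w_n$ belongs to $H_0^1$. The chain rule gives
$$|Dz-P_n\varphi+\zeta_n\varphi|\le C\big(\delta+1_{\{|w_n|>\delta\}}|Dy_n|+1_{\{\delta<|w_n|<2\delta\}}\big),$$
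with $C$ independent of $n$ and $\delta$. Since $\langle\xi_n,Dz\rangle_n=0$, we deduce from (4.2) and (4.4) that
$$\Big|\int\zeta_n\Phi:\tau_n\Big|\le C\delta+C\int_{\{\delta<|w_n|<2\delta\}}|\tau_n|+o(1).$$
Among the values $\delta=2^{-i}$, $J\le i<2J$, one makes the last integral $O(1/J)$ along a subsequence. Taking $J$ large, we fix $\delta$ and a subsequence along which the left side is at most $\varepsilon$.

We apply Lemma 4.2 to $(1-\zeta_n)\tau_n$, extended by zero. Since $1-\zeta_n\in H_0^1$, its divergence in $\mathbb R^3$ is $-\tau_n^TD\zeta_n$, which is bounded in $L^1$. The functions $\eta_n=(2|w_n|/\delta-1)^+$ are at least $1$ where $\zeta_n\neq1$. They tend to zero strongly in $H_0^1$, by (4.2) and because $w_n\to0$ in measure. Hence
$$s-\varepsilon\le\liminf\int_{\{|w_n|>\delta\}}|\tau_n|\le s^{1/2}\liminf\Big(\int_{\{|w_n|>\delta\}}a_n\Big)^{1/2}.$$
These sets have vanishing volume, and therefore
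$$\liminf\int_{\{|w_n|>\delta\}}(a_n-1)\ge s-2\varepsilon.\tag{4.5}$$

*Step 4: removal of this mass.* Let $a_n'=a_n$ on $\{|w_n|\le\delta\}$ and $a_n'=1$ elsewhere. Along a subsequence, $F_{a'_n}\to F'\le F$. By (4.5), $\mathbf M(F')\le\mathbf M(F)-s+2\varepsilon$. We claim that $F'$ still satisfies (2.1).

Suppose $F'(u,Dg)<\infty$, and let $(u_n)$ be a recovery sequence for $(u,Dg)$ relative to $(a_n')$. Let $U_n$ and $U$ be the truncations of $u_n+g$ and $u+g$ at $\pm t$, where $t>\max|g|$. Put $\tilde u_n=\zeta(2w_n/\delta)(U_n-g)$. The cut-off vanishes where $a_n\ne a_n'$, so $\|D\tilde u_n\|_n$ is bounded. Also $\tilde u_n\rightharpoonup U-g$, and hence $U-g\in V$.

Let $h\in\mathcal D(\Omega)$, and let $(H_n)$ be a corrector of $g+h$. By Lemma 1.1, (1.2) and (4.2),
$$F\big((h,Dg),(U-g,Dg)\big)=\lim\int_{\{|w_n|\le\delta/2\}}a_nDH_n\cdot DU_n\le F(h,Dg)^{1/2}F'(u,Dg)^{1/2}.$$
Letting $h\to U-g$ in $V$ gives $F(U-g,Dg)\le F'(u,Dg)$. The claim follows by lower semicontinuity as $t\to\infty$.

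Let $m_0$ be the infimum of the masses of the functions satisfying (2.1). Since $\varepsilon$ and $\Phi$ were arbitrary, we have proved that
$$\mathbf M(F^0+R)\ge m_0+m(R).$$
Apply this to a minimizing sequence $F^0+R_j$. We get $\|R_j\|\le m(R_j)\to0$, so $F^0+R_j\to F^0$. By lower semicontinuity, $\mathbf M(F^0)=m_0$. □

*Proof of Lemma 4.2.* — There is nothing to prove along a subsequence on which $\int|\tau_n|\to0$. After normalization we may thus assume that $\mu=|\tau_n|\,dx$ is a probability measure, and that $\nu=|\operatorname{div}\tau_n|\,dx$ has bounded total mass.

Fix $\kappa\in(0,1)$ and a large multiple $N$ of $20$. Choose $x$ with law $\mu$ and, independently, $y$ uniformly in $[0,1)^3$. For $j\ge0$, let $Q_j$ be the cube of the grid $y+N^{-j}\mathbb Z^3$ that contains $x$, and put
$$X_j=\frac1{\mu(Q_j)}\int_{Q_j}\tau_n.$$
For fixed $y$ this is a martingale, with $|X_j|\le1$ and limit $X_\infty=\tau_n(x)/|\tau_n(x)|$. Let $s_2(X)$ denote the second largest singular value of $X$.

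Call $j$ *central* if $Q_{j+1}$ lies in the cube concentric with $Q_j$ and $9/10$ as wide. Given an integer $l$, call $j$ *regular* if
$$\mathbb E\big(|X_{j+l}-X_j|\ \big|\ y,Q_j\big)\le1/l,\qquad N^{-j}\nu(Q_j)\le\mu(Q_j)/l.$$
We claim that for some $l$, depending only on $\kappa$, $p$ and $N$,
$$j\text{ central and regular},\quad s_2(X_j)\ge\kappa\quad\Longrightarrow\quad\mu(Q_{j+1})\le N^{-7/4}\mu(Q_j).\tag{4.6}$$

Otherwise, take counterexamples with $l\to\infty$, and rescale so that $Q_j$ is the unit cube and has measure one. Along a subsequence, $Q_{j+1}$ is a fixed cube $Q'$, the matrices $X_j$ converge to some $X$ of rank at least two, and the measures converge weakly* in the open unit cube to some $\bar\mu$. We have $\bar\mu(\bar Q')\ge N^{-7/4}$.

By the first regularity condition, the rescaled fields converge to $X\bar\mu$. By the second, $\operatorname{div}(X\bar\mu)=0$. So $\bar\mu$ is invariant, within the cube, under translations along the range of $X$. The central cube $\bar Q'$ has at least $cN^2$ disjoint translates of this kind in the open cube, where $c>0$ is absolute. This gives $cN^{1/4}\le1$, which is false for $N$ large. Thus (4.6) holds.

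Martingale increments are orthogonal, so $\sum_j\mathbb E|X_{j+l}-X_j|^2\le l$. The expected number of irregular indices is therefore at most $l^3+2l\,\nu(\mathbb R^3)$. Since $x-y$ is uniform modulo $\mathbb Z^3$, the indices are central independently of one another, each with probability $0.9^3>2/3$.

By Markov's inequality and the strong law of large numbers, there is $L$, independent of $n$, such that the following event has probability at least $1-\kappa$: at most $L$ indices are irregular and, for every $J$, at least $2J/3-L$ indices $j<J$ are central.

Choose $j_0$ so that $\Phi$ oscillates by at most $\kappa$ on cubes of side $N^{-j_0}$. Let $T$ be the first $j\ge j_0$ with $s_2(X_j)<\kappa$. If the above event occurs and $T=\infty$, then (4.6) gives
$$\mu(Q_J)\le\Lambda N^{-7J/6}\quad\text{for all }J,\tag{4.7}$$
with $\Lambda$ independent of $n$.

For fixed $y$, let $\mu'$ be the restriction of $\mu$ to the points $x$ satisfying (4.7). Then $\mu'(B_r)\le C\Lambda r^{7/6}$ for all balls of radius $r$. Since $7/6>1$, the Newtonian energy of $\mu'$ is bounded uniformly in $n$ and $y$. Therefore
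$$\mu'(\mathbb R^3)\le\int\eta_n\,d\mu'\le C\|D\eta_n\|_{L^2}\to0.$$
It follows that $\limsup_n\mathbb P(T=\infty)\le\kappa$.

Finally, admissibility gives $\Phi:X\le|X|+2s_2(X)$ for every matrix $X$. Freeze $\Phi$ on each cube $Q_{j_0}$ and use optional stopping. This yields
$$\int\Phi:\tau_n=\mathbb E\big(\Phi(x):X_\infty\big)\le\kappa+1+2\kappa+2\,\mathbb P(T=\infty).$$
The upper limit is at most $1+5\kappa$, and $\kappa$ is arbitrary. □

*Remark.* — Lemma 4.2 is a sequential, capacitary counterpart of the dimension estimates of Arroyo-Rabasa, De Philippis, Hirsch and Rindler [14]. For sets of vanishing volume, the corresponding principle is Bouchitté's vanishing mass conjecture, proved by Gennaioli and Rindler [15] and used for lower bounds on light structures in [16]. Vanishing volume still allows sheets, which is why capacity is needed here. The use of martingales for such dimension estimates appears in [17].

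## 5. APPLICATIONS TO REINFORCEMENT

**5.1.** Suppose that the plane $x_3=0$ meets $\partial\Omega$ transversally, and let $\Sigma$ be its intersection with $\Omega$. Let $k>0$, and let $a_\varepsilon=k/\varepsilon$ for $|x_3|<\varepsilon/2$ and $a_\varepsilon=1$ elsewhere. By [1], Proposition 5.4, $F_{a_\varepsilon}\to F^k$, where
$$F^k(u,\varphi)=\int_\Omega|Du+\varphi|^2+k\int_\Sigma|Du^t+\varphi^t|^2.$$
The superscript $t$ denotes the tangential part. The formula holds for $u$ in the completion of $\mathcal D(\Omega)$ for the corresponding norm, and $F^k=+\infty$ elsewhere.

The proposition is stated in [1] for $\varphi\in C_0(\Omega)^3$. It extends to $Y$ by a cut-off, since the integral of $a_\varepsilon$ over the $\delta$-neighborhood of $\partial\Omega$ is $O(\delta)$, uniformly for small $\varepsilon$.

Thus $F^k$ is a local limit. Its mass is $k|\Sigma|$: the layer gives the upper bound, and $F^k(0,e_1)\le\liminf\int a_n$ gives the lower one.

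**COROLLARY 5.1.** — *For every eddy form $R$ there are conductivities $a_n$, satisfying $\mathscr H$, with $F_{a_n}\to F^k+R$ and $\mathbf M(a_n)\to k|\Sigma|+m(R)$. No smaller limiting mass is possible. For these conductivities:*

(i) *for every smooth Dirichlet datum, the energies have the same epi-limit as those of the thin layer;*

(ii) *the Lagrangians epi/hypo-converge in the extended sense to $K_{F^k+R}$;*

(iii) *if $\varphi\in Y$ and $u_n\in H_0^1$ solves $-\operatorname{div}(a_n(Du_n+\varphi))=f$, then $u_n$ has the same weak limit as for the thin layer, while*
$$a_n(Du_n+\varphi)\overset{*}{\rightharpoonup}\sigma+R(\varphi,\cdot)\quad\text{in }Y^*,$$
*where $\sigma$ is the limit current of the thin layer.*

*Proof.* — The first assertions and (i) follow from Theorem 2.1, and (ii) follows from [1], Theorem 3.2. In (iii), $u_n$ minimizes $\frac12F_{a_n}(u,\varphi)-\int fu$. It is therefore a recovery sequence for the limit minimizer, which the term $R(\varphi)$ does not affect. Lemma 1.1 with $z_n=0$ identifies the limit current. □

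**5.2.** Now take $F^0=F_1$, so that the reinforcement is asymptotically invisible in every Dirichlet problem. Let $P$ be the projection of $L^2(\Omega)^3$ onto the orthogonal complement of the gradients. Let $T$ be any bounded nonnegative self-adjoint operator on the range of $P$. Then $R(\varphi)=\int TP\varphi\cdot P\varphi$ is an eddy form, and $m(R)\le3\|T\|\,|\Omega|$, since $|\Phi|^2\le3$ for admissible $\Phi$.

By Theorem 3.1 and Lemma 1.1, two-phase conductors whose reinforcement has vanishing volume and limiting mass at most $3\|T\|\,|\Omega|$ produce the limit law
$$\sigma=Du+\varphi+TP\varphi.$$

For $T=I$ the cost is exactly $3|\Omega|$. Indeed, the fields $\cos(nx_2)e_1$, $\sin(nx_2)e_1$ and their cyclic permutations satisfy $\Phi\Phi^T=I$. Cutting off their vector potentials shows that their distance to the range of $P$ tends to zero. The elementary bound $F(0,\varphi)\le\liminf\int a_n|\varphi|^2$ accounts for at most one third of this mass.

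## REFERENCES

[1] D. AZÉ, H. ATTOUCH and R. J.-B. WETS, Convergence of Convex-Concave Saddle Functions: Applications to Convex Programming and Mechanics, *Ann. Inst. H. Poincaré, Analyse non linéaire*, Vol. **5**, 1988, pp. 537-572.

[2] M. BELLIEUD and G. BOUCHITTÉ, Homogenization of Elliptic Problems in a Fiber Reinforced Structure. Nonlocal Effects, *Ann. Scuola Norm. Sup. Pisa*, Vol. **26**, 1998, pp. 407-436.

[3] M. CAMAR-EDDINE and P. SEPPECHER, Closure of the Set of Diffusion Functionals with Respect to the Mosco-Convergence, *Math. Models Methods Appl. Sci.*, Vol. **12**, 2002, pp. 1153-1176.

[4] M. CAMAR-EDDINE and P. SEPPECHER, Determination of the Closure of the Set of Elasticity Functionals, *Arch. Rational Mech. Anal.*, Vol. **170**, 2003, pp. 211-245.

[5] M. BRIANE and J. CASADO-DÍAZ, *A New Div-Curl Result. Applications to the Homogenization of Elliptic Systems and to the Weak Continuity of the Jacobian*, arXiv:1501.02152.

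[6] G. BOUCHITTÉ and B. SCHWEIZER, Homogenization of Maxwell's Equations in a Split Ring Geometry, *Multiscale Model. Simul.*, Vol. **8**, 2010, pp. 717-750.

[7] B. SCHWEIZER and D. WIEDEMANN, *Maxwell's Equations with Thin Wires in Critical Scaling*, arXiv:2611.18446.

[8] G. DAL MASO, *An Introduction to Γ-Convergence*, Birkhäuser, Boston, 1993.

[9] G. PISIER, Grothendieck's Theorem, Past and Present, *Bull. Amer. Math. Soc.*, Vol. **49**, 2012, pp. 237-323.

[10] J. BRIËT, F. M. DE OLIVEIRA FILHO and F. VALLENTIN, The Positive Semidefinite Grothendieck Problem with Rank Constraint, *Proc. ICALP 2010*, Springer, pp. 31-42.

[11] M. KOTANI and T. SUNADA, Albanese Maps and Off Diagonal Long Time Asymptotics for the Heat Kernel, *Comm. Math. Phys.*, Vol. **209**, 2000, pp. 633-670.

[12] J. DIESTEL, H. JARCHOW and A. TONGE, *Absolutely Summing Operators*, Cambridge University Press, 1995.

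[13] F. MURAT and L. TARTAR, H-Convergence, in *Topics in the Mathematical Modelling of Composite Materials*, Birkhäuser, Boston, 1997, pp. 21-43.

[14] A. ARROYO-RABASA, G. DE PHILIPPIS, J. HIRSCH and F. RINDLER, Dimensional Estimates and Rectifiability for Measures Satisfying Linear PDE Constraints, *Geom. Funct. Anal.*, Vol. **29**, 2019, pp. 639-658.

[15] L. GENNAIOLI and F. RINDLER, *Concentration Phenomena and the Vanishing Mass Conjecture*, arXiv:2608.20899.

[16] A. ARROYO-RABASA, *Optimal Fillings and the Γ-Limit of Light Structures*, arXiv:2612.48733.

[17] R. AYOUSH, D. STOLYAROV and M. WOJCIECHOWSKI, Sobolev Martingales, *Rev. Mat. Iberoam.*, Vol. **37**, 2021, pp. 1225-1246.
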